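# Sharp Radioactivity Bounds and the Cost of Removing a Sinusoidal Watermark from Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark is radioactive if it survives when a new generative model is trained on the marked data. The RaMark method of Che et al. plants a sinusoid in a tabular distribution, and its main guarantee bounds the change of spectral power by the Wasserstein distance between the marked and attacked distributions. That bound does not vanish even for identical distributions and unlimited data. We replace it with a bound that is **sharp up to absolute constants**. For $n$ rows, $\ell$ evenly filled bins of width $\beta\le1$, a signal of unit scale and a budget $\zeta$, the worst-case change at confidence $1-\eta$ has order
$$\min\Big\{1,\ \sqrt{\zeta/\beta}+\sqrt{\log(1/\eta)/n}+\ell/n\Big\}.$$
The bound covers adaptive retraining and direct edits by an adversary who knows the key. For a sinusoid with independent noise, we also determine the cost of erasing the signal, up to constants. A detector without bins raises this cost to the best order that any detector can guarantee.

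## 1 Introduction

Generated tables are often released in place of sensitive records, and a watermark lets their owner recognize them later. A recipient can try to escape by a **retraining attack**: fit a new model to the table and publish fresh samples.

Che et al. [1] designed RaMark against this attack. Its detector projects rows onto a secret plane, averages them in $\ell$ bins of width $\beta$, and computes a spectral power $L\in[0,1/2]$. Their main result [1, Section 4.3] chains two bounds for tables whose distributions are within Wasserstein distance $\zeta$:
$$\Pr(|L_A-L_B|\ge\epsilon)\le4e^{-\ell\epsilon^2/C_1}+C_2\overline W/\epsilon,\tag{1}$$
$$\overline W\le\frac{\max\{1,4V\}}{p}\Big[\frac1s\Big(\frac\zeta\beta+1\Big)+\zeta\Big]+o(1).\tag{2}$$
Here $\overline W$ is the Wasserstein distance between the laws of the two signals, $V$ is an amplitude bound, $p$ is the least bin mass and $s$ is a scaling factor. Bound (2) is asserted with high probability, and its last term vanishes as the tables grow.

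This chain leaves the strength of the watermark undetermined. Its constant satisfies $C_1\ge1152$, so the right side of (1) exceeds one whenever $\epsilon\le1/2$ and $\ell\le6000$. The signal lengths reported in [1] for $\beta=0.05$ are about 708 and 142. Moreover, (2) fails for large $s$ (Section 4.3.2). We make three contributions.

First, we prove an end-to-end bound for the same spectral power and show that each of its four terms is necessary (Theorems 1 and 2). The bound tends to zero as the budget shrinks and the tables grow, for every number of bins. It needs no lower bound on the bin masses or signal variance of the attacked data.

Second, we find the budget needed to erase a sinusoid of amplitude $A$ that advances by an angle $\theta$ per bin (Theorem 3). With independent noise of order $V$, it has order $\min\{A,\ \beta A/V,\ \beta A^2/(\theta V)^2\}$.

Last, we show that a detector without bins withstands a budget of order $\min\{A,\ \beta A/(\theta V)\}$, and that no detector guarantees more (Theorem 4).

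**Why does sharpness matter for security?** An owner needs to know how much distortion an adversary must accept. Matching bounds answer this question, and they show that fine binning can make removal much cheaper than subtracting the sinusoid.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the detector. Section 4 gives the threat model and the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 Related Work

Earlier work falls into two groups: guarantees for tabular watermarks, and stability of statistics.

*Guarantees for tabular watermarks.* He et al. [2] analyze a green-list watermark under additive noise. Zhao et al. [3] bound the score of a row-wise Fourier watermark under Gaussian noise. Cui and Bi [4] prove asymptotic fidelity and detection results for marks on individual observations. Gu et al. [5] mark categorical distributions and test survival under regeneration. These results do not bound a detector's response to every perturbation in a Wasserstein ball. The closest work is [1], from which we take the detector and the Wasserstein formulation. We know of no later improvement of its analysis.

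*Stability of statistics.* The Lomb–Scargle periodogram is a least-squares projection [6, 7], which is the view we use. A density bound is known to control Kolmogorov distance by the square root of Wasserstein distance [8, Proposition 1.2]. Lemma 2 applies that idea to all bin edges under one shared budget and extends it to empirical distributions. Bounding a sinusoid through a linear recurrence is a device from the study of Fourier-sparse signals [9]. Correlation detection is classical in watermarking [10]. We also use the two-point method [11] and standard concentration inequalities [12].

## 3 The RaMark Detector

### 3.1 From a table to a signal

The key consists of orthonormal vectors $\mathbf e_u,\mathbf e_v$ and positive numbers $\beta,s,\omega$. Write $(t,v)$ for the projections of a row onto the two vectors. A row in bin $I_c=[c\beta,(c+1)\beta)$ of the $t$-axis receives the time $c/s$. The frequency therefore enters only through $\theta=2\pi\omega/s$.

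We fix a **window** of $\ell$ consecutive bins, numbered $0,\dots,\ell-1$, and ignore rows outside it. We assume $|v|\le V$ for all distributions, which the detector can enforce by clipping. The proofs in [1] also discard extra bins and bound $|v|$. A table is identified with the empirical distribution of its rows.

For a distribution $T$, let $J=J(T)$ be the set of window bins with positive mass. Its **signal** is
$$m_c(T)=\mathbb E_T[v\mid t\in I_c],\qquad c\in J.$$
For convenience of notation, empty bins are assigned the average of these values, or $0$ if $J=\emptyset$.

### 3.2 Spectral power

On $\mathbb R^\ell$ we use $\langle x,y\rangle=\ell^{-1}\sum_cx_cy_c$, the associated norm $\|x\|$, and $\|x\|_1=\ell^{-1}\sum_c|x_c|$. Let $H$ subtract the mean of a vector. The centered signal $a=Hm(T)$ vanishes outside $J$.

Let $F$ be the span of $(\cos\theta c)_c$ and $g=(\sin\theta c)_c$. Let $\Pi_J$ project orthogonally onto $\{f\mathbf 1_J:f\in F\}$. The **spectral power** is
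$$L(T)=\frac{\|\Pi_Ja\|^2}{2\|a\|^2},$$
with $L(T)=0$ if $a=0$. This is the Lomb–Scargle power of the nonempty bins, with the usual centering and the normalization of [1].

## 4 Robustness of the Watermark

### 4.1 Adversary's goal and threat model

The owner releases a table $Q_A$ of at least $n$ independent rows from $T_A$. The adversary wants to change its spectral power at small cost.

- *Knowledge.* The adversary may know $Q_A$, $T_A$ and the key. Our guarantees therefore also hold in the private-key model of [1].
- *Cost.* $\mathcal W_1$ denotes the Euclidean Wasserstein-1 distance between laws of $(t,v)$. It is at most the distance between full rows used in [1].

The attacks we construct use the key. They move rows only along $\mathbf e_u$ or $\mathbf e_v$, so their costs in the two metrics agree when these vectors are coordinate axes.

### 4.2 Removal attacks

In a **$(\zeta,n)$-attack**, the adversary inspects $Q_A$ and chooses $T_B$ with
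$$\min\{\mathcal W_1(T_A,T_B),\ \mathcal W_1(Q_A,T_B)\}\le\zeta.$$
There are two ways to produce the output $Q_B$.

1. *Retraining.* The adversary fixes a size of at least $n$ and draws that many independent rows from $T_B$.
2. *Data modification.* The distribution $T_B$ is itself a table, and $Q_B=T_B$. Its rows may have been edited, inserted or deleted in any dependent way.

### 4.3 Robustness analysis

We state the stability bound, show that it is sharp, and then turn to the cost of removal. Throughout, $C$ and $\kappa$ denote positive absolute constants whose values may change.

#### 4.3.1 Setup and main bound

Call $T_A$ **admissible** if every window bin has mass at least $p>0$, if $\|Hm(T_A)\|\ge\sigma>0$, and if $t$ has a density bounded by $D$. These conditions imply $\sigma\le V$ and $p\le\min\{1/\ell,D\beta\}$.

For $\eta\in(0,1)$, put $\Lambda=\log(2/\eta)$, $V_*=\min\{V,\sigma\sqrt\ell\}$ and
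$$E=\underbrace{\frac V{\sigma p}\sqrt{\frac{D\zeta}\ell}}_{E_1}+\underbrace{\frac{V_*\zeta}{\sigma^2\ell p}}_{E_2}+\underbrace{\frac V\sigma\sqrt{\frac\Lambda{n\ell p}}}_{E_3}+\underbrace{\frac{V^2}{\sigma^2np}}_{E_4}.$$

**Theorem 1 (Stability of spectral power).** *For every key, every admissible $T_A$ and every $(\zeta,n)$-attack, with probability at least $1-\eta$, both $L(Q_A)$ and $L(Q_B)$ are within $CE$ of $L(T_A)$. In particular,*
$$\Pr\big(|L(Q_A)-L(Q_B)|\le C\min\{1,E\}\big)\ge1-\eta.$$

The four terms account for moving rows between bins, changing values within bins, sampling fluctuation, and the bias caused by noisy bin means. If $p\asymp1/\ell$, $D\asymp1/(\ell\beta)$ and $\sigma\asymp V$, then
$$E\asymp\sqrt{\zeta/\beta}+\zeta/V+\sqrt{\Lambda/n}+\ell/n.$$

#### 4.3.2 Every term is necessary

Call the key **regular** if $\theta=2\pi/K$, where the number $K$ of bins per period is a multiple of 8 and divides $\ell$.

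**Theorem 2 (Matching lower bound).** *Let the key be regular, and let $\ell\ge40$, $\sigma\le V/4$, $1/n\le p\le\min\{1/\ell,D\beta\}$, $\eta\le1/300$ and $\zeta\ge0$. There are an admissible $T_A$, a size of at least $n$ for $Q_A$, and a $(\zeta,n)$-attack such that*
$$\Pr\big(|L(Q_A)-L(Q_B)|\ge\kappa\min\{1,E\}\big)>\eta.$$

The density bound is not assumed in [1], but it cannot be dropped. Letting $D\to\infty$ in Theorem 2 gives a constant change at every positive budget.

The proof also shows that (2) fails. Take $p=1/\ell$ in its part (I). For small $\zeta$, that attack changes the signal by order $\sqrt\zeta$ in $\ell_1$, whatever the value of $s$. As $s$ and the tables grow, (2) would bound this change by $O(\zeta)$. The proof of (2) charges a change of bin by the difference of the two times, which can be as small as $1/s$.

#### 4.3.3 The cost of removal

Changing the power by a constant need not erase the watermark. To study erasure, fix a regular key. Call $T_A$ a **watermark of amplitude $A>0$** if $t$ is uniform on the window and $\mathbb E[v\mid t]=Ag_c$ for $t\in I_c$. Define
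$$\zeta^*(\tau)=\min\Big\{A,\ \frac{\beta A}\tau,\ \frac{\beta A^2}{\theta^2\tau^2}\Big\}.$$

**Theorem 3 (Removal threshold).** *Let $T_A$ be a watermark of amplitude $A$.*

*(a) If $\mathcal W_1(T_A,T_B)\le\kappa\zeta^*(V)$, then $L(T_B)\ge\kappa A/V$. A table of $n\ge C(\ell V/A+\Lambda V^2/A^2)$ independent rows from $T_B$ satisfies the same bound with probability at least $1-\eta$.*

*(b) Suppose that $v=Ag_c+\varepsilon$ with $\varepsilon$ independent of $t$. Let $\tau$ be the mean of the upper half of the distribution of $\varepsilon$, and assume $\tau\ge8A$. Then some $T_B$ with all bin masses at least $1/(2\ell)$ satisfies*
$$\mathcal W_1(T_A,T_B)\le316\,\zeta^*(\tau),\qquad L(T_B)=0.$$

The two parts match whenever $\tau\asymp V$.

A different detector does better. Let $\psi(t)=\sin(\theta t/\beta)$ on the window and $\psi(t)=0$ elsewhere. Put
$$Z(T)=\mathbb E_T[v\,\psi(t)],\qquad\zeta^\circ=\min\Big\{A,\ \frac{\beta A}{\theta V}\Big\}.$$
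Call a distribution **unmarked** if $t$ is uniform on the window and $v$ is independent of $t$.

**Theorem 4 (An optimal detector).** *Given $n$ independent rows, the test $Z(Q)\ge A/10$ distinguishes all unmarked distributions from all distributions within $\zeta^\circ/8$ of a watermark of amplitude $A$. Both error probabilities are at most $\exp(-nA^2/(200V^2))$. Conversely, some watermark of amplitude $A$ is within $\pi\zeta^\circ/2$ of an unmarked distribution, so no test can give such a guarantee at that budget.*

#### 4.3.4 Consequences

**Remark 1 (Distortion versus removal).** If $\beta\le\theta V$, then $\zeta^\circ/\zeta^*(V)\ge K/(2\pi)$. In this regime, with $\tau\asymp V$, the binned power loses a factor of at least order $K$ in removal cost.

**Remark 2 (Retraining).** With evenly filled bins and $\sigma\asymp V$, the power is preserved to within a small $\epsilon$ once $\zeta\lesssim\min\{\beta\epsilon^2,V\epsilon\}$ and $n\gtrsim\ell/\epsilon+\Lambda/\epsilon^2$. By Theorem 2, these orders cannot be improved in the worst case.

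**Remark 3 (Data modification).** The good event in the proof of Theorem 1 depends only on $Q_A$ in this case. On that event the bound holds for all edited tables within the budget simultaneously.

## 5 Conclusion

We determined, up to absolute constants, how far a Wasserstein-bounded attack can move the spectral power used by RaMark. For a sinusoid over uniformly filled bins, we also found the cost of erasure and a detector of optimal order.

Our results are theoretical. They measure distortion by Wasserstein distance and make no claim about downstream prediction accuracy. It remains open whether an efficient adversary without the key can attain the same removal cost.

## References

[1] X. Che, L. Chu, Q. Zhang, X. Ma, X. Luo and J. Pei. RaMark: Radioactive Watermarking for Generated Tabular Data. arXiv:2607.09000, 2026.

[2] H. He, P. Yu, J. Ren, Y. N. Wu and G. Cheng. Watermarking Generative Tabular Data. arXiv:2405.14018, 2024.

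[3] Y. Zhao, X. Li, P. X. K. Song, Q. Long and W. Su. Robust Spectral Watermark for Synthetic Tabular Data. arXiv:2511.21600, 2025.

[4] D. Cui and X. Bi. Observation-Level Watermarking and Detection for Tabular Data. arXiv:2607.10554, 2026.

[5] B. Gu, H. He and G. Cheng. Watermarking Generative Categorical Data. arXiv:2411.10898, 2024.

[6] N. R. Lomb. Least-squares frequency analysis of unequally spaced data. *Astrophysics and Space Science* 39, 1976.

[7] J. T. VanderPlas. Understanding the Lomb–Scargle Periodogram. arXiv:1703.09824, 2017.

[8] N. Ross. Fundamentals of Stein's method. *Probability Surveys* 8, 2011.

[9] X. Chen, D. M. Kane, E. Price and Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.

[10] I. J. Cox, J. Kilian, F. T. Leighton and T. Shamoon. Secure spread spectrum watermarking for multimedia. *IEEE Transactions on Image Processing* 6, 1997.

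[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Appendix

### A.1 Three lemmas

Let $T_A$ be admissible, and set
$$\delta^2=\frac{D\zeta}{\ell p^2},\qquad\rho^2=\frac1{(np)^2}+\frac\Lambda{n\ell p}.$$
Let $\Pi$ project onto $F$. Put $P(x)=\|\Pi x\|^2/\|x\|^2$, with $P(0)=0$.

**Lemma 1 (From signals to power).** *Every $T$ satisfies*
$$0\le L(T)-\tfrac12P(Hm(T))\le288\,|J(T)^c|/\ell.\tag{3}$$
*If $\sigma=\|Hm(T_A)\|$, there is a vector $\gamma$ with $\|\gamma\|\le\sigma$ and $\|\gamma\|_\infty\le52V_*$ such that, for every $T$,*
$$|L(T)-L(T_A)|\le4\Phi\big(m(T)-m(T_A)\big)+288\frac{|J(T)^c|}\ell,\qquad\Phi(x)=\frac{|\langle\gamma,x\rangle|+\|x\|^2}{\sigma^2}.$$

*Proof.* We first show that $\|f\|_\infty\le24\|f\|$ for $f\in F$. This is immediate for $\ell<8$. Otherwise use
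$$f_c=2\cos(\theta j)f_{c\pm j}-f_{c\pm2j}$$
in the direction of the farther end of the window. Take absolute values and average over $1\le j\le\lfloor(\ell-1)/4\rfloor$. There are at least $\ell/8$ such $j$, so $|f_c|\le24\|f\|_1\le24\|f\|$.

It follows that $(1-576|J^c|/\ell)\|f\|^2\le\|f\mathbf 1_J\|^2\le\|f\|^2$. For $x$ supported on $J$, we have $\|\Pi_Jx\|^2=\sup_{f\in F}\langle x,f\rangle^2/\|f\mathbf 1_J\|^2$, reading $0/0$ as $0$. Hence
$$(1-576|J^c|/\ell)L(T)\le\tfrac12P(Hm(T))\le L(T),$$
and (3) follows from $L\le1/2$.

Now put $a=Hm(T_A)$, $h=Hm(T)-a$ and $\gamma=H(\Pi a-P(a)a)$. Then $\|\gamma\|\le\sigma$. Also $\|\gamma\|_\infty$ is at most both $2(24\sigma+2V)\le52V$ and $\sigma\sqrt\ell$. Expanding squares gives
$$\|a+h\|^2\big(P(a+h)-P(a)\big)=2\langle\gamma,h\rangle+\|\Pi h\|^2-P(a)\|h\|^2.$$
If $\|h\|\le\sigma/2$, this yields $|P(a+h)-P(a)|\le8\Phi(h)$. Otherwise the same bound holds because $8\Phi(h)\ge1$. Since $\gamma$ is centered, $\Phi(Hx)\le\Phi(x)$. Combining these facts with (3) finishes the proof. ∎

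Next, let $(X,Y)$ couple distributions $R$ and $T$ at cost at most $\zeta$. For each window bin define:

- $M_c$, the probability that exactly one of $t_X,t_Y$ lies in $I_c$;
- $b_c=\mathbb E[\,|t_X-t_Y|;\ \text{exactly one lies in }I_c]$;
- $w_c=\mathbb E[\,|v_X-v_Y|;\ \text{both lie in }I_c]$.

Then $\sum_cw_c\le\zeta$. A row leaves at most one bin and enters at most one, so $\sum_cb_c\le2\zeta$. Put $y_c=\min\{1,M_c/p\}$.

**Lemma 2 (Transport across bins).**

*(a) If $R(I_c)\ge p/2$ and $M_c\le p/4$, then $T(I_c)\ge p/4$ and $|m_c(T)-m_c(R)|\le4(w_c+2VM_c)/p$.*

*(b) If $R=T_A$, then $\sum_cM_c^2\le16D\zeta$, and hence $\|y\|\le4\delta$.*

*(c) With probability at least $1-\eta$, every such coupling with $R=Q_A$ satisfies $\|y\|^2\le C(\delta^2+\rho^2)$.*

*Proof.* (a) The mass bound follows from $|T(I_c)-R(I_c)|\le M_c$. With $\mu=m_c(R)$,
$$T(I_c)(m_c(T)-\mu)=\mathbb E\big[(v_Y-\mu)\mathbf 1_{t_Y\in I_c}-(v_X-\mu)\mathbf 1_{t_X\in I_c}\big].$$
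The right side has absolute value at most $w_c+2VM_c$.

(b) A row counted by $M_c$ travels at least the distance from $t_X$ to the endpoints of $I_c$. At most $4Dr$ of the mass of $T_A$ lies within $r$ of these endpoints. Thus
$$b_c\ge\int_0^\infty(M_c-4Dr)_+\,dr=M_c^2/(8D).$$
Sum over $c$.

(c) Let $Q_A$ have $N\ge n$ rows. For $0\le j\le\ell$ and integers $1\le k\le Np$, let
$$B_{j,k}=\{t:|t-j\beta|\le k/(16ND)\}.$$
This interval has $T_A$-mass at most $k/(8N)$. Intervals with different $j$ are disjoint because $p\le D\beta$. Let $z_j$ be the largest $k$ for which $B_{j,k}$ contains at least $k$ rows, or $0$ if there is none.

For a set $S$ of edges and integers $1\le k_j\le Np$, a union bound over disjoint sets of rows gives
$$\Pr(z_j=k_j\text{ for all }j\in S)\le\prod_{j\in S}\binom N{k_j}\Big(\frac{k_j}{8N}\Big)^{k_j}\le\prod_{j\in S}e^{-k_j}.$$
Write each factor $e^{z_j^2/(2Np)}$ as $1+(e^{z_j^2/(2Np)}-1)$ and expand the product. This gives
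$$\mathbb E\exp\Big(\sum_j\frac{z_j^2}{2Np}\Big)\le\Big(1+\sum_{1\le k\le Np}\big(e^{k^2/(2Np)}-1\big)e^{-k}\Big)^{\ell+1}\le e^{C\ell/(Np)},$$
where we used $e^x-1\le xe^x$ and $k^2/(2Np)\le k/2$. By Markov's inequality, with probability at least $1-\eta$,
$$\sum_jz_j^2\le C(\ell+Np\Lambda).\tag{4}$$

Now fix any coupling and any bin. Put $\mu=py_c$ and $k=\lfloor N\mu/4\rfloor$. If $k\le\max\{z_c,z_{c+1}\}$, then $\mu\le4(z_c+z_{c+1}+1)/N$.

Otherwise $1\le k\le Np$, and $B_{c,k}\cup B_{c+1,k}$ has $Q_A$-mass at most $2k/N\le\mu/2$. Crossing mass of at least $\mu/2$ then travels at least $k/(16ND)\ge\mu/(128D)$. Hence $\mu^2\le256Db_c$.

In both cases,
$$p^2y_c^2\le256Db_c+16(z_c+z_{c+1}+1)^2/N^2.$$
Sum over $c$ and apply (4). ∎

**Lemma 3 (Sampling).** *Fix a vector $\gamma$ and $p'\in[p/4,p]$. Let $G$ be a set of bins with $T(I_c)\ge p'$, and let $Q$ have $N\ge n$ independent rows from $T$. Put*
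$$U=\{c\in G:Q(I_c)<p'/2\},\qquad\xi=(m(Q)-m(T))\mathbf 1_{G\setminus U}.$$
*With probability at least $1-\eta$,*
$$\frac{|U|}\ell\le C\rho^2,\qquad|\langle\gamma,\xi\rangle|\le CV\|\gamma\|\sqrt{\frac\Lambda{n\ell p}},\qquad\|\xi\|^2\le CV^2\Big(\frac1{np}+\frac\Lambda{n\ell p}\Big).$$

*Proof.* If $k$ specified bins of $G$ all lie in $U$, their total count is below half its mean. By Chernoff's bound this has probability at most $e^{-kNp'/8}$. Thus $\Pr(|U|\ge k)\le(e\ell/k)^ke^{-kNp'/8}$. This is at most $\eta/3$ for every integer
$$k\ge\max\{e\ell e^{-Np'/16},\ 16\log(3/\eta)/(Np')\}.$$
So $|U|$ is below this maximum with probability at least $1-\eta/3$. The first bound follows from $e^{-x/16}\le C/x^2$.

Condition on the bin of every row. The coordinates of $\xi$ are now independent and centered. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $\nu=2V^2/(Np')$. Hence $\langle\gamma,\xi\rangle$ has proxy $\nu\|\gamma\|^2/\ell$, which gives the second bound with failure probability $\eta/3$.

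Finally, $\mathbb Ee^{\xi_c^2/(4\nu)}\le\sqrt2$. By Markov's inequality, $\sum_c\xi_c^2\le4\nu(\ell+\log(3/\eta))$ except with probability $\eta/3$. ∎

### A.2 Proof of Theorem 1

Since $E$ decreases in $\sigma$, we may assume $\sigma=\|Hm(T_A)\|$. We may also assume $E\le1$. It suffices to bound $|L(Q_B)-L(T_A)|$, because $Q_B=Q_A$ is itself an attack. Dividing $\eta$ among finitely many events changes only constants. Take $\gamma$ from Lemma 1, and note that $\sigma\le V$ implies
$$(V/\sigma)(\delta+\rho)\le E.\tag{5}$$

**Stage 1: The released table.** Apply Lemma 2(c). Apply Lemma 3 to $Q_A$, with all bins and $p'=p$, to obtain $U_A$ and $\xi^A$. These events do not depend on the attack.

Condition on $Q_A$ and on the adversary's choices. Pick $R\in\{T_A,Q_A\}$ with $\mathcal W_1(R,T_B)\le\zeta$ and couple the two optimally. If $R=T_A$, redefine $U_A=\emptyset$ and $\xi^A=0$. In either case, Lemma 2 gives $\|y\|^2\le C(\delta^2+\rho^2)$.

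**Stage 2: The attacked table.** Let $G=\{c\notin U_A:M_c\le p/4\}$. By Lemma 2(a), $T_B(I_c)\ge p/4$ on $G$. For retraining, apply Lemma 3 with $p'=p/4$ to obtain $U_B$ and $\xi^B$. For data modification, put $U_B=\emptyset$ and $\xi^B=0$.

The set $\mathcal B=G^c\cup U_B$ contains every empty bin of $Q_B$, and
$$|\mathcal B|/\ell\le(|U_A|+|U_B|)/\ell+16\|y\|^2\le C(\delta^2+\rho^2)\le CE.$$

**Stage 3: Combining the errors.** By Lemma 2(a), we can write
$$m(Q_B)-m(T_A)=\xi^A+\xi^B+x+x'.$$
Outside $\mathcal B$, we have $|x_c|\le8Vy_c$ and $|x'_c|\le\min\{2V,4w_c/p\}$. On $\mathcal B$, we have $|x_c|\le6V$ and $x'_c=0$. We bound $\Phi$ on each summand.

- By (5), $\|x\|\le CV(\delta+\rho)\le C\sigma E$. Cauchy–Schwarz gives $\Phi(x)\le CE$.
- We have $\|x'\|_1\le4\zeta/(\ell p)$ and $\|x'\|^2\le\min\{2V\|x'\|_1,\ \ell\|x'\|_1^2\}$. Together with $\|\gamma\|_\infty\le52V_*$, this gives $\Phi(x')\le C(E_2+E_2^2)\le CE$.
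- Lemma 3 gives $\Phi(\xi^A)+\Phi(\xi^B)\le C(E_3+E_3^2+E_4)\le CE$.

The value of $\Phi$ on a sum of four vectors is at most four times the sum of its values on them. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

It suffices to obtain a change of $\kappa\min\{1,E_i\}$ for each $i$ separately.

**The instances.** For $m\in[-V,V]^\ell$, define $T[m]$ as follows. Pair the bins as $(2j,2j+1)$. In each bin, give $t$ density $D$ on the interval of length $p/D$ adjacent to the paired bin. In bin $c$, let $v=\pm V$ with mean $m_c$, independently of the position within the bin. Place any remaining mass outside the window, with density $D$ and $v=0$.

Partition the window into quadruples $\{c,c+1,c+K/2,c+K/2+1\}$, where $c$ is even and lies in the first half of a period. For a nonempty union $S$ of quadruples, the vector $((-1)^c\mathbf 1_{c\in S})_c$ is orthogonal to the constants and to $F$. Put $h=\sigma\sqrt{\ell/(2|S|)}$ and
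$$T_\lambda=T[m^\lambda],\qquad m^\lambda_c=\sigma g_c+(1+\lambda)h(-1)^c\mathbf 1_{c\in S}.$$
For $\lambda\ge0$, the signal $m^\lambda$ has standard deviation at least $\sigma$. Its power is lower than that of $m^0$ by
$$\frac14-\frac1{2(1+(1+\lambda)^2)}\ge\frac{\min\{1,\lambda\}}{10}.\tag{6}$$

For every distribution below, $L(Q)\to L(T)$ in probability as the sample grows. In (I) and (II) we take both tables large. In (III) and (IV), $T_B=T_A$, the table $Q_A$ has $n$ rows, and $Q_B$ is large.

**(I) Moving rows between bins.** Let $S$ be the whole window and $T_A=T_0$. Since $|m^0_c|\le V/2$, each sign of $v$ has conditional probability at least $1/4$. Put $r=\min\{\delta/2,1/4\}$.

In each even bin, take the mass $rp$ with $v=-V$ that is nearest the paired bin, and reflect it across the common edge. In each odd bin, do the same with $v=V$. The moved mass travels at most $4rp/D$ on average, so the cost is at most $4\ell r^2p^2/D\le\zeta$.

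Bin masses are unchanged, and $m_c$ changes by $2Vr(-1)^c$. The new signal is $m^\lambda$ with $\lambda=2\sqrt2\,Vr/\sigma\ge\min\{1,E_1\}$. Apply (6).

**(II) Changing values within bins.** Choose the smallest $|S|$ for which $h\le V/4$. Either $|S|=4$ and $h=\sigma\sqrt{\ell/8}$, or minimality gives $h\ge V/(4\sqrt2)$. In both cases $h\ge V_*/6$.

For $\lambda\le1$, flipping signs of $v$ turns $T_0$ into $T_\lambda$ at cost $|S|p\lambda h$. Take $\lambda=\min\{1,\zeta/(|S|ph)\}$. Since
$$\frac\zeta{|S|ph}=\frac{2h\zeta}{\sigma^2\ell p}\ge\frac{E_2}3,$$
the claim follows from (6).

**(III) Sampling fluctuation.** Let $S$ be the whole window and $\lambda\le1$. The Kullback–Leibler divergence between laws on $\{\pm V\}$ with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(V^2-\mu'^2)$. Since $|m_c^\lambda|\le0.61V$,
$$\mathrm{KL}(T_0^{\otimes n}\,\|\,T_\lambda^{\otimes n})\le n\ell p\lambda^2\sigma^2/V^2.$$
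Choose
$$\lambda=\min\Big\{1,\ \frac V\sigma\sqrt{\frac{\log(1/(8\eta))}{n\ell p}}\Big\}\ge\frac{\min\{1,E_3\}}{\sqrt2}.$$
The Bretagnolle–Huber inequality [11] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here that is at least $4\eta$. By (6), for one choice of $T_A\in\{T_0,T_\lambda\}$ we therefore have $|L(Q_A)-L(T_A)|\ge\lambda/20$ with probability at least $2\eta$.

**(IV) Sampling bias.** Take $T_A=T[\sqrt2\sigma g]$, so that $L(T_A)=1/2$. Let $N_c$ be the bin counts of $Q_A$, let $J=J(Q_A)$, and let $\xi=(m(Q_A)-m(T_A))\mathbf 1_J$. Let $\Gamma$ be the squared distance from $\xi$ to the span of $\mathbf 1_J$ and $\{f\mathbf 1_J:f\in F\}$. When $\Gamma>0$, the definition of $L$ gives
$$1-2L(Q_A)\ge\frac\Gamma{2\sigma^2+2\|\xi\|^2}.\tag{7}$$

Each bin satisfies $1\le N_c\le4np$ with probability at least $1-e^{-1}-1/4>1/3$. So with probability at least $1/5$, at least $\ell/6$ bins do. Condition on an assignment of rows to bins with this property.

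In those bins, $\operatorname{Var}\xi_c\ge3V^2/(16np)$. The projection onto the span above has diagonal entries in $[0,1]$ and trace at most 3. Therefore
$$\mathbb E\Gamma\ge\frac{\ell/6-3}\ell\cdot\frac{3V^2}{16np}\ge\frac{V^2}{64np}.$$

The centered row values are independent and have kurtosis at most 6, and the same kurtosis bound holds for every linear form in them. As $\Gamma$ is a sum of squares of such forms, Minkowski's inequality gives $\mathbb E\Gamma^2\le6(\mathbb E\Gamma)^2$. By the Paley–Zygmund inequality, $\Gamma\ge V^2/(128np)$ with conditional probability at least $1/24$. The unconditional probability is at least $1/120$.

Unconditionally, we also have $\mathbb E\|\xi\|^2\le2V^2\,\mathbb E[1/(N_0+1)]\le2V^2/(np)$. Thus $\|\xi\|^2\le480V^2/(np)$ except with probability $1/240$. By (7), $L(T_A)-L(Q_A)\ge\kappa\min\{1,E_4\}$ with probability at least $1/240>\eta$. ∎

### A.4 Proof of Theorem 3

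**Part (a), Stage 1: The size of the perturbation.** Here $p=1/\ell$, $D=1/(\ell\beta)$ and $A\le V$. Put $\zeta=\kappa\zeta^*(V)$ with $\kappa\le1$, and couple $T_A$ and $T_B$ optimally. Let $\Delta=m(T_B)-Ag$ and $q_c=T_B(I_c)$. Lemma 2 and the bound $|\Delta_c|\le2V$ give
$$|\Delta_c|\le\min\{2V,4\ell w_c\}\mathbf 1_{M_c\le p/4}+8V\ell M_c,\qquad\ell\sum_cM_c^2\le16\zeta/\beta.$$
Consequently,
$$\|\Delta\|^2\le C(V\zeta+V^2\zeta/\beta)\le CVA,\qquad\sum_c|\Delta_c|M_c\le\zeta+128V\zeta/\beta.\tag{8}$$

**Stage 2: The component along the sinusoid.** Write
$$\langle g,\Delta\rangle=\sum_cg_cq_c\Delta_c+\sum_cg_c\Delta_c(1/\ell-q_c).$$
Since $|1/\ell-q_c|\le M_c$, the second sum is bounded by (8).

Extend $g$ by zero outside the window. As $g_0=g_\ell=0$, the extension satisfies $|g_c-g_{c'}|\le\theta|c-c'|$. Let $c(t)=\lfloor t/\beta\rfloor$ and
$$\varphi(t,v)=g_{c(t)}\big(v-Ag_{c(t)}\big).$$
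The first sum equals $\mathbb E\varphi(Y)$, while $\mathbb E\varphi(X)=0$. Moreover,
$$|\varphi(Y)-\varphi(X)|\le|v_Y-v_X|+3V\theta\big(\mathbf 1_{c(t_X)\ne c(t_Y)}+|t_Y-t_X|/\beta\big).$$
The probability of changing bins is at most $\sum_cM_c\le4\sqrt{\zeta/\beta}$. Hence
$$|\langle g,\Delta\rangle|\le C\big(\zeta+V\zeta/\beta+\theta V\sqrt{\zeta/\beta}\big)\le C\sqrt\kappa\,A.$$

Since $\|g\|^2=1/2$, for small $\kappa$ we obtain $\langle g,m(T_B)\rangle\ge3A/8$. By (8), also $\|m(T_B)\|^2\le CVA$. The vector $g\in F$ is centered, so (3) implies
$$L(T)\ge\langle g,m(T)\rangle^2/\|m(T)\|^2\tag{9}$$
whenever $m(T)\ne0$. This proves the bound for $T_B$, after decreasing $\kappa$ if necessary.

**Stage 3: Sampling.** Let $n\ge C_0(\ell V/A+\Lambda V^2/A^2)$ with $C_0\ge1$. Apply Lemma 3 with $\gamma=g$, $G=\{c:M_c\le p/4\}$ and $p'=p/4$. Then $m(Q_B)-m(T_B)=\xi+x$, where $|x_c|\le2V$ and $x$ is supported on $G^c\cup U$.

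That set contains a fraction at most $C(\zeta/\beta+\rho^2)\le C(\kappa+1/C_0)A/V$ of the bins. Thus
$$|\langle g,\xi+x\rangle|\le C(\kappa+C_0^{-1/2})A,\qquad\|\xi+x\|^2\le CVA.$$
For small $\kappa$ and large $C_0$, we get $\langle g,m(Q_B)\rangle\ge A/4$. Now (9) applies again.

**Part (b).** Replacing $v$ by $\varepsilon$ costs at most $A$ and makes the signal zero. It remains to attain the other two terms of $\zeta^*(\tau)$.

Label each row *high* or *low* according to the half of the distribution of $\varepsilon$ in which it lies, splitting an atom if needed. The labels are equally likely and independent of $t$. The conditional means of $\varepsilon$ are $\tau$ and $-\tau$.

Fix $r\in[0,1/2]$. In every period, for $1\le j\le K/8$, make two moves:

- Take the high rows of bin $2j$ within $2r\beta$ of bin $2j-1$, and reflect them across the common edge.
- Do the same with the low rows of bin $K-2j$, moving them into bin $K-2j+1$.

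A quarter of the bins each lose a fraction $r$ of their mass, which travels $2r\beta$ on average. The cost is $\beta r^2/2$, and all bin masses stay at least $1/(2\ell)$. The new signal is $K$-periodic and odd, so it is orthogonal to the constants and to the cosine. It remains to cancel its component along $g$.

Put $e_j=g_{2j}-g_{2j-1}\ge0$. The mean of bin $2j$ falls by $r\tau/(1-r)$, and that of bin $2j-1$ rises by $r(\tau+Ae_j)/(1+r)$. The change in $\sum_cg_cm_c$ from this pair is
$$-\frac{2g_{2j}r^2\tau}{1-r^2}-\frac{e_jr(\tau-Ag_{2j-1})}{1+r}\le-2g_{2j}r^2\tau-\frac{e_jr\tau}2.$$
The mirrored pair contributes the same amount.

Concavity of the sine on $[0,\pi/2]$ gives $g_{2j}\ge8j/K$ and $2\sum_je_j\ge1-\sin\theta$. Hence $\sum_jg_{2j}\ge K/16$ and $\sum_je_j\ge1/8$. After the moves,
$$2\langle g,m\rangle\le A-\frac{r^2\tau}2-\frac{r\tau}{4K}.$$
The right side is nonpositive at $r_0=\min\{\sqrt{2A/\tau},\,4KA/\tau\}\le1/2$. By continuity, some $r\le r_0$ gives $\langle g,m\rangle=0$, and therefore $L=0$. Its cost is at most
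$$\frac{\beta r_0^2}2=\min\Big\{\frac{\beta A}\tau,\ \frac{32\pi^2\beta A^2}{\theta^2\tau^2}\Big\}.$$
Since $32\pi^2<316$, the cheaper of the two attacks proves the claim. ∎

### A.5 Proof of Theorem 4

**Detection.** The average of $\psi$ over $I_c$ is
$$\theta^{-1}\big[(1-\cos\theta)\cos\theta c+\sin\theta\,\sin\theta c\big].$$
Thus $Z=0$ for every unmarked distribution. For a watermark of amplitude $A$, we get $Z=A\sin\theta/(2\theta)\ge0.45A$, because $\theta\le\pi/4$.

The function $v\psi(t)$ is $(1+\theta V/\beta)$-Lipschitz on $\mathbb R\times[-V,V]$. A perturbation of cost $\zeta^\circ/8$ therefore changes $Z$ by at most $A/4$, leaving $Z\ge A/5$. Hoeffding's inequality with deviation $A/10$ gives both error bounds.

**Impossibility.** Let $t$ be uniform on the window and $v=\pm V$. Give $v$ conditional mean $Ag_c$ under $T_A$, and conditional mean $0$ under an unmarked distribution $T'$. The excess mass of $T_A$ over $T'$ is at most $A/(2V)$.

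An excess at $(t,v)$ is matched by an equal deficit at $(t,-v)$, which is at distance $2V$. It is also matched by an equal deficit at the same $v$ in the other half of the period, which is at distance $\pi\beta/\theta$. Using the cheaper matching,
$$\mathcal W_1(T_A,T')\le\min\Big\{A,\ \frac{\pi\beta A}{2\theta V}\Big\}\le\frac\pi2\zeta^\circ.\qquad∎$$
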